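# Distributed Online LQ Control with Coupled Costs: Logarithmic Regret under a Hankel Bound and a Worst-Case $T^{1/5}$ Rate under a Trace Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online linear quadratic (LQ) control of $m$ known, identical, dynamically decoupled systems with independent noise on a bounded-degree graph. Each agent privately receives a bounded, positive semidefinite, time-varying cost that couples it to its neighbors. An adversary fixes the costs in advance, and messages of unrestricted size travel one hop per round. The benchmarks are the linear time-invariant (LTI) policies that the same network can implement.

Against policies whose squared Hilbert–Schmidt Hankel norm is $O(m)$, including all uniformly strongly stable distributed gains, we obtain regret $O(\log T)$ per agent. This bound does not depend on the network size or the spectral gap, and it needs no strong convexity. If only the steady-state variance is $O(m)$, we obtain $O(T^{1/5}\log T\log(mT))$ per agent for stabilizable plants. Both algorithms run in polynomial time.

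The first rate is optimal. The second is optimal up to logarithms in the worst case over networks, as is a family of intermediate rates $T^{(1-\alpha)/5}$. The lower bounds use one fixed three-state plant with singular noise covariance.

## I. Introduction

In many networks the agents have separate dynamics and interact through their objective. Formation keeping, synchronization and load sharing all penalize joint functions of neighboring states. For a fixed, known cost this is the classical distributed LQR problem [5]. In the online version, the cost changes arbitrarily and each agent learns its own part only after acting.

Chang and Shahrampour [1] introduced distributed online LQ control for *decoupled* costs. They proved an $O(\sqrt T)$ regret bound by running distributed gradient descent on the semidefinite program (SDP) of Cohen et al. [6]. Both [1] and its sequel [2] leave *coupled* time-varying costs as a future direction.

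Coupling changes the problem. There is no longer one small controller on which the agents should agree. The network must learn how each agent should react to every other agent's disturbances, and optimizing over sparse gains is nonconvex. The question is whether the regret per agent can stay small as the network grows, and against which controllers.

The analysis in [1] suggests two benchmarks: strongly stable gains, and gains satisfying the trace constraint of the SDP. For one plant with nondegenerate noise these are interchangeable [6]. In our model they lead to different rates.

Let $\mathcal E_h(\pi)$ be the total steady-state variance of states and inputs under a policy $\pi$ that is due to disturbances of age $h$. We show that, up to logarithms, a unit of this variance costs at most $\min\{h+1,T^{1/5}\}$ in regret. The resulting bounds on network regret divided by $m$ are as follows.

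| Benchmark | Upper bound | Lower bound |
|---|---|---|
| Strongly stable gains, or $\sum_h(h+1)\mathcal E_h=O(m)$ | $O(\log T)$ | $\Omega(\log T)$ |
| $\sum_h(h+1)^\alpha\mathcal E_h=O(m)$, $0<\alpha<1$ | $\tilde O(T^{(1-\alpha)/5})$ | $\Omega(T^{(1-\alpha)/5})$ |
| Trace bound, $\sum_h\mathcal E_h=O(m)$ | $\tilde O(T^{1/5})$ | $\Omega(T^{1/5})$ |

Here $\tilde O$ hides $\log T\log(mT)$. The upper bounds hold on every bounded-degree graph, with known dynamics and an oblivious adversary. The last two also need a stabilizable plant.

The lower bounds use a fixed plant with singular noise covariance, and semidefinite costs with state–input cross terms. The first holds on every graph. The other two hold on graphs of degree at most six whose size grows with $T$ but is at most $T$.

### A. Related Work

**Distributed Online Control:** The work [1] has been extended to unknown dynamics [2], adversarial disturbances [3] and spectral controllers [4]. These papers evaluate the sum of all costs on a single agent's trajectory. For objectives of that kind, dependence on the network is unavoidable even with exp-concave losses [13]. Our objective is different: it is the cost that the network actually incurs. Ghai et al. [11] give a multi-agent reduction with $\sqrt T$-type regret for convex costs. Ye et al. [12] obtain $\tilde O(\sqrt T)$ regret for decentralized LQR with unknown dynamics and a fixed cost.

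**Centralized Online LQ Control:** The bound of [6] under a trace assumption on the costs is $O(\sqrt T)$. The logarithmic and polylogarithmic bounds of [7]–[10] require strongly convex costs. Xu [10] also considers benchmarks with no prescribed decay, and finds the rate $\sqrt{T\log T}$ for an $\ell_1$ ball of responses under adversarial disturbances.

**Techniques:** We use several existing ideas.

- Splitting a controller into responses to individual disturbances comes from system level synthesis [14] and optimal control with delays [15].
- The log-determinant potential is standard [16] and has been used with delayed feedback [17]. Inflating a loss according to its leverage appears in [18].
- Lemma 1 is a passivity inequality, in the spirit of [19].
- The second algorithm borrows localization by partitions of unity [20]. It corrects infeasible references by feedback, as in [10].
- The lower bounds use Radner's stationarity argument for teams [21] and a running-mean adversary [22].

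## II. Problem Formulation

### A. Notation

| Symbol | Meaning |
|---|---|
| $[m]$ | $\{1,\dots,m\}$ |
| $\lVert\cdot\rVert$ | Euclidean or spectral norm |
| $(X;U)$ | Vertical stacking |
| $\operatorname{dist}(i,j)$ | Graph distance |
| $\mathcal N_j$ | Agent $j$ together with its neighbors |
| $\Delta$ | Largest size of a set $\mathcal N_j$ |
| $\langle Y,Z\rangle_N$ | $\operatorname{Tr}(Y^\top NZW)$, where $W$ is the noise covariance |
| $\lvert Y\rvert_N^2$, $\lvert Y\rvert^2$ | $\langle Y,Y\rangle_N$, $\langle Y,Y\rangle_I$ |

### B. Distributed Online LQ Control with Coupled Costs

The agents are the vertices of a connected undirected graph on $[m]$. Agent $j$ evolves as
$$x_{j,t}=Ax_{j,t-1}+Bu_{j,t-1}+w_{j,t},\qquad x_{j,0}=0,\quad u_{j,0}=0,$$
with $x_{j,t}\in\mathbb R^d$ and $u_{j,t}\in\mathbb R^k$. The disturbances are independent centered Gaussians with covariance $W\succeq0$.

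Write $z_{j,t}=(x_{j,t};u_{j,t})$, and let $z_{[j],t}$ stack $z_{j',t}$ over $j'\in\mathcal N_j$. The network cost is
$$J_T=\mathbb E\sum_{t=1}^T\sum_{j=1}^m z_{[j],t}^\top L_{j,t}\,z_{[j],t},\qquad L_{j,t}\succeq0,\quad \operatorname{Tr}(L_{j,t})\le C .$$
The cost matrices are arbitrary but fixed before play. We set $L_{j,t}=0$ for $t>T$. The agents know $A$, $B$, $W$, $C$, the graph and the horizon $T\ge2$.

**Network Structure:** In round $t$, agent $j$ observes $x_{j,t}$ and hence $w_{j,t}$. It then exchanges one message with each neighbor, applies $u_{j,t}$, and observes $L_{j,t}$. Message size is unrestricted.

Information held by $i$ before the exchange of round $s$ can therefore affect the input of $j\ne i$ from round $s+\operatorname{dist}(i,j)-1$ on. It is available to $j$ at the start of round $s+\operatorname{dist}(i,j)$. An algorithm is any rule that respects this protocol and has square-integrable inputs. It may be nonlinear or randomized.

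**Benchmark:** A *site* is a pair $a=(j,h)$ of an agent and an age $h\ge0$. Throughout, $j$ and $h$ denote the coordinates of $a$. A *response* to a disturbance at agent $i$ is an array of matrices $\Phi_a=(X_a;U_a)\in\mathbb R^{(d+k)\times d}$ such that

- (R1) $X_{(j,0)}=\mathbf 1\{j=i\}I$;
- (R2) $\Phi_{(j,h)}=0$ whenever $\operatorname{dist}(i,j)>h+1$;
- (R3) $X_{(j,h)}=(A\ B)\Phi_{(j,h-1)}$ for $h\ge1$.

A *distributed LTI policy* $\pi$ fixes one response $\Phi^{\pi,i}$ for each $i$, so that
$$z_{j,t}=\sum_i\sum_{s\le t}\Phi^{\pi,i}_{(j,t-s)}w_{i,s}.$$
This class contains every linear time-invariant controller that respects the protocol, whatever its memory. In particular, it contains every *distributed gain* $u_{j,t}=\sum_{i\in\mathcal N_j}K_{ji}x_{i,t}$.

**Regret Definition:** We set $\operatorname{Regret}_T(\mathcal A,\pi)=J_T(\mathcal A)-J_T(\pi)$. Regret per agent means this quantity divided by $m$.

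### C. Strong Stability, Trace Bounds and Hankel Bounds

**Definition 1.** For $\alpha\in[0,1]$ and $\nu>0$, let
$$\mathcal E_h(\pi)=\sum_{i,j}|\Phi^{\pi,i}_{(j,h)}|^2,\qquad \Pi_\alpha(\nu)=\Big\{\pi:\sum_{h\ge0}(h+1)^\alpha\mathcal E_h(\pi)\le m\nu\Big\}.$$

The sum $\sum_h\mathcal E_h$ is the trace of the steady-state covariance of all states and inputs. So $\Pi_0(\nu)$ imposes the trace constraint of [1], [6], averaged over agents.

The sum $\sum_h(h+1)\mathcal E_h$ is the squared Hilbert–Schmidt norm of the block Hankel matrix of the closed-loop impulse response, with the noise normalized. So $\Pi_1(\nu)$ is a Hankel-norm ball.

**Definition 2** [6]. A distributed gain $K$ is $(\kappa,\gamma)$-*strongly stable* if $\|K\|\le\kappa$ and the closed-loop matrix of the network equals $HMH^{-1}$, where $\|M\|\le1-\gamma$ and $\|H\|\|H^{-1}\|\le\kappa$.

For such a gain $\kappa\ge1$, and
$$\mathcal E_h(K)\le2\kappa^4(1-\gamma)^{2h}\,m\operatorname{Tr}(W).\tag{1}$$

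### D. Reduction to Responses

From now on, sites have $h<T$. Let $\mathcal F_i$ be the nonempty affine set of responses to agent $i$. Let $\Phi_{[a]}$ stack $\Phi_{(j',h)}$ over $j'\in\mathcal N_j$, and put $L_{s,a}=L_{j,s+h}$.

Our algorithms choose a response $\Phi^i_s\in\mathcal F_i$ for each disturbance $w_{i,s}$, as a function of the costs alone. They apply
$$u_{j,t}=\sum_i\sum_{s\le t}U^i_{s,(j,t-s)}w_{i,s}.\tag{2}$$
By (R1) and (R3), the states are the corresponding sums with $X$ in place of $U$. Independence of the disturbances then gives
$$J_T=\sum_{i=1}^m\sum_{s=1}^T\ell_s(\Phi^i_s),\qquad \ell_s(\Phi)=\sum_a|\Phi_{[a]}|^2_{L_{s,a}}.\tag{3}$$
For a benchmark policy, (3) holds with $\Phi^i_s=\Phi^{\pi,i}$. We can therefore treat each source $i$ separately, and we usually omit the index $i$.

Call a site *relevant* if $\operatorname{dist}(i,j)\le h+2$. At every other site, $\Phi_{[a]}=0$ for all $\Phi\in\mathcal F_i$. Such sites contribute zero to the objectives below and require no data.

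## III. Algorithms and Theoretical Results

### A. Algorithms

Both algorithms are built from one component, which we call a *tracker*. A tracker has an integer delay $D\ge1$ and receives cost matrices $L_s$ and inputs $Y_s$. It starts from $N_1=14CD\,I$ and $V_1=0$, and updates
$$\begin{aligned}\tilde L_s&=\big(1+14D\operatorname{Tr}(N_s^{-1}L_s)\big)L_s,\\ N_{s+1}&=N_s+\tilde L_{s+1-D},\\ V_{s+1}&=N_{s+1}^{-1}N_s\Big(V_s+\frac{Y_s-V_s}{D}\Big),\end{aligned}\tag{4}$$
where $\tilde L_s=0$ for $s\le0$. The pair $(N_s,V_s)$ depends only on $L_1,\dots,L_{s-D}$ and $Y_1,\dots,Y_{s-1}$. Define
$$\Gamma=C\big(14+16\Delta(d+k)\log(1+T)\big).$$

**Lemma 1.** *Suppose each $L_s\succeq0$ has trace at most $C$ and order at most $\Delta(d+k)$. For all matrices $Y_1,\dots,Y_T$ and $Y$,*
$$\sum_{s=1}^T\Big(|Y_s|^2_{L_s}-|Y|^2_{L_s}+\frac2D\langle Y_s-V_s,\,Y-Y_s\rangle_{N_s}\Big)\le\Gamma D\,|Y|^2 .$$

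The lemma holds for every input sequence. When many trackers are joined in one least-squares problem, their inner-product terms cancel. Each site then pays for its own delay, in proportion to the benchmark's variance at that site.

> **Algorithm 1** (run by every agent $i$)
>
> Keep a tracker $(N_{s,a},V_{s,a})$ with delay $2h+3$ for each relevant site $a$. For $s=1,\dots,T$:
>
> 1. At the start of round $s$, compute
> $$\Phi_s\in\arg\min_{\Phi\in\mathcal F_i}\sum_a\frac1{2h+3}\,|\Phi_{[a]}-V_{s,a}|^2_{N_{s,a}} .$$
> 2. Send $\Phi_s$, $w_{i,s}$ and the latest local cost matrix. Relay the messages of other agents.
> 3. Apply the input (2).
> 4. Update tracker $a$ by (4), with input $\Phi_{s,[a]}$ and cost sequence $(L_{s,a})_s$.

Step 1 is a finite-horizon LQ tracking problem.

The algorithm respects the protocol. For a relevant site, $L_{s,a}$ is available to $i$ at the start of round $s+h+1+\operatorname{dist}(i,j)\le s+2h+3$. By (R2), $\Phi_s$ and $w_{i,s}$ reach each agent by the time (2) needs them.

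Algorithm 1 commits to a whole response when the disturbance occurs, so decisions at large ages rest on old information. The second algorithm plans these decisions later, in overlapping patches of sites, and averages the plans.

**Repair:** Let $K_0$ stabilize the single plant $(A,B)$, and put $G=\sum_{h\ge0}\|(I;K_0)(A+BK_0)^h\|$. For an array $\Phi$ satisfying (R1) and (R2), define
$$\begin{aligned}\delta_{(j,h)}&=X_{(j,h)}-(A\ B)\Phi_{(j,h-1)}\qquad(h\ge1),\\ (\mathcal R\Phi)_{(j,h)}&=\Phi_{(j,h)}-\sum_{h'=1}^h(I;K_0)(A+BK_0)^{h-h'}\delta_{(j,h')}.\end{aligned}\tag{5}$$
We call the $\delta_a$ *defects*. Substitution shows that $\mathcal R\Phi\in\mathcal F_i$. Young's convolution inequality gives
$$\sum_a|(\mathcal R\Phi-\Phi)_a|^2\le G^2\sum_a|\delta_a|^2.\tag{6}$$

**Parameters:** Set
$$\rho=\lceil20T^{1/5}\rceil,\qquad R=\lceil3\rho\log(2mT)\rceil,$$
$$c_1=800\Delta\big(2+G^2(1+\|(A\ B)\|^2)\big),\qquad \lambda=2Cc_1,$$
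$$(D_h,\omega_h,\lambda_h)=\begin{cases}(2h+3,\ 1,\ 0),&h\le\rho,\\ (4R,\ 1+\rho^{-2},\ \lambda),&h>\rho.\end{cases}$$

**Patches:** Give the sites the metric $\mathrm d((j,h),(j',h'))=\operatorname{dist}(j,j')+|h-h'|$. There is an initial patch $0$, and one further patch for each site $p$. Define
$$g_p(a)=\big(e^{-\mathrm d(a,p)/\rho}-e^{-R/\rho}\big)_+,\qquad \vartheta_h=\frac\pi2\min\Big\{\frac{(h-\rho)_+}{\rho},1\Big\},$$
$$\chi_0(a)=\cos^2\vartheta_h,\qquad \chi_p(a)=\sin^2\vartheta_h\,\frac{g_p(a)^2}{\|g(a)\|^2},$$
where $g(a)=(g_p(a))_p$. At each site, the weights $\chi$ sum to one.

Patch $0$ has owner $j_0=i$ and offset $t_0=0$. Patch $p=(j_p,h_p)$ has owner $j_p$ and offset $t_p=h_p-R$.

> **Algorithm 2** (run for every source $i$)
>
> Each patch $p$ keeps a tracker with delay $D_h$ for each relevant site with $\chi_p(a)>0$. Its inputs are $\Phi^p_{s,[a]}$ and its costs are $L_{s,a}$. Put $Z_{s,a}=0$ for $s\le0$. For $s=1,\dots,T$:
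>
> 1. At the start of round $s+t_p$, the owner of patch $p$ computes a minimizer $\Phi^p_s$ over $\mathcal F_i$ of
> $$\sum_a\chi_p(a)\Big(\frac{\omega_h}{D_h}|\Phi_{[a]}-V^p_{s,a}|^2_{N_{s,a}}+\lambda_h|\Phi_{[a]}-Z_{s-4R,a}|^2\Big).$$
> 2. Define $Z_{s,a}=\sum_p\chi_p(a)\Phi^p_{s,[a]}$ and $\bar\Phi_{s,a}=\sum_p\chi_p(a)\Phi^p_{s,a}$, with patch $0$ included in the sums.
> 3. Use the response $\Phi_s=\mathcal R\bar\Phi_s$ in (2).
>
> All plans, costs and disturbances are relayed through the network.

The Appendix verifies that this schedule respects the protocol. In both algorithms, ties are broken by taking the minimizer of least Frobenius norm. Both solve polynomially many linearly constrained least-squares problems, so arithmetic cost and message length are polynomial in $m,d,k,T$.

### B. Theoretical Results: Regret Bounds

**Theorem 2.** *In the setting of Section II, Algorithm 1 satisfies, for all distributed LTI policies $\pi$ simultaneously,*
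$$\operatorname{Regret}_T(\mathcal A,\pi)\le3\Delta\Gamma\sum_{h<T}(h+1)\,\mathcal E_h(\pi).$$
*In particular, its regret against $\Pi_1(\nu)$ is at most $3\Delta\Gamma\nu$ per agent.*

The algorithm does not need $\nu$, $\kappa$, $\gamma$ or a stabilizing controller.

**Corollary 3.** *Against every $(\kappa,\gamma)$-strongly stable distributed gain, Algorithm 1 has regret at most*
$$6\Delta\Gamma\kappa^4\gamma^{-2}\operatorname{Tr}(W)\,m=O(m\log T).$$
*If $\gamma$ and a stabilizing $K_0$ are known, regret $O(m\log T)$ is also attainable with no information traveling more than $\lceil\gamma^{-1}\log T\rceil+1$ hops. The constant then depends on $G$ as well.*

**Theorem 4.** *In the setting of Section II, suppose $(A,B)$ is stabilizable. Algorithm 2 satisfies, for all distributed LTI policies $\pi$ simultaneously,*
$$\operatorname{Regret}_T(\mathcal A,\pi)\le c\,C\log T\,\log(2mT)\sum_{h<T}\min\{h+1,T^{1/5}\}\,\mathcal E_h(\pi),$$
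*where $c$ depends only on $\Delta$, $d$, $k$, $\|(A\ B)\|$ and $G$. In particular, its regret per agent against $\Pi_\alpha(\nu)$ is at most*
$$c\,C\nu\,T^{(1-\alpha)/5}\log T\,\log(2mT)$$
*for every $\alpha\in[0,1]$ and $\nu>0$.*

### C. Theoretical Results: Lower Bounds

Consider the plant with state $(x^0,x^1,x^2)$ and input $(u^1,u^2)$ given by
$$x^0_t\sim\mathcal N(0,1)\ \text{i.i.d.},\qquad x^1_t=u^1_{t-1},\qquad x^2_t=u^2_{t-1}.\tag{7}$$
Here $A=0$ and $W=\operatorname{diag}(1,0,0)$.

**Theorem 5.** *Take the plant (7) and $C=255$. The following statements hold even if each cost matrix is announced to all agents as soon as it is revealed.*

*(i) On every graph and for every algorithm, there are a cost sequence and a $(1,\tfrac12)$-strongly stable distributed gain $K\in\Pi_1(2)$ such that*
$$\operatorname{Regret}_T(\mathcal A,K)\ge\frac m8\log\frac{T+1}9 .$$

*(ii) For every $\alpha\in[0,1)$ and $T\ge896$, there is a graph of degree at most six, with $m\le T$ vertices, that has the following property. For every algorithm, there are a cost sequence and a distributed gain $K\in\Pi_\alpha(13)$ with entries in $[-1,1]$ such that*
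$$\operatorname{Regret}_T(\mathcal A,K)\ge\frac{m}{768}\,T^{(1-\alpha)/5}.$$

Other values of $C$ follow by scaling the costs.

Thus $\alpha=1$ is the exact threshold for logarithmic regret uniformly over networks. For $\alpha<1$, the minimax regret per agent for plant (7), over graphs of degree at most six with $m\le T$, is $T^{(1-\alpha)/5}$ up to a factor $O(\log^2T)$. Since the lower bounds allow broadcast costs, revealing costs only locally loses at most logarithmic factors in these worst-case rates.

## IV. Conclusion

For known decoupled plants on bounded-degree graphs, with oblivious neighbor-coupled costs, the worst-case regret per agent is $\Theta(\log T)$ under strong stability or a Hankel bound. Under a trace bound and stabilizability, it is $T^{1/5}$ up to logarithmic factors in $m$ and $T$.

The upper bounds hold for every noise covariance, but the $T^{1/5}$ lower bound uses noiseless state coordinates. We have not determined whether the exponent decreases when $W\succeq\sigma^2I$ for a fixed $\sigma>0$. We also do not know whether the dependence on $\log m$ in Theorem 4 is necessary.

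## Appendix

### Proof of Lemma 1

Run (4) through step $T+D-1$, taking $Y_s=V_s$ for $s>T$. Put
$$E_s=Y_s-V_s,\quad \bar V_s=V_s+E_s/D,\quad F_s=V_{s+1}-\bar V_s,\quad \tau_s=\operatorname{Tr}(N_s^{-1}L_s).$$
The matrices $N_s$ are nondecreasing and $14D\tau_s\le1$, so $L_s\preceq\tilde L_s\preceq2L_s$. Also,
$$L_s\preceq\tau_sN_s,\qquad L_sN_s^{-1}L_s\preceq\tau_sL_s,\qquad N_sF_s=-\tilde L_{s+1-D}V_{s+1}.\tag{8}$$

**(I) Telescoping.** Expanding the square and using $2/D-1/D^2\ge1/D$ gives
$$|Y-\bar V_s|^2_{N_s}\le|Y-V_s|^2_{N_s}-\frac2D\langle E_s,Y-Y_s\rangle_{N_s}-\frac1D|E_s|^2_{N_s}.$$
By the last identity in (8),
$$|Y-\bar V_s|^2_{N_s}+|Y|^2_{\tilde L_{s+1-D}}=|Y-V_{s+1}|^2_{N_{s+1}}+|F_s|^2_{N_s}+|V_{s+1}|^2_{\tilde L_{s+1-D}}.$$
Summing over $s\le T+D-1$ and dropping nonnegative terms yields
$$\sum_{s=1}^T\Big(|V_{s+D}|^2_{\tilde L_s}+\frac1D|E_s|^2_{N_s}+\frac2D\langle E_s,Y-Y_s\rangle_{N_s}\Big)\le|Y|^2_{N_{T+D}}.\tag{9}$$

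**(II) The first two terms cover the loss.** We have
$$Y_s-V_{s+D}=E_s-\frac1D\sum_{t=s}^{s+D-1}E_t-\sum_{t=s}^{s+D-1}F_t .$$
By (8), $F_t=0$ for $t<D$, and $|F_{s+D-1}|^2_{N_{s+D-1}}\le4\tau_s|V_{s+D}|^2_{L_s}$. Cauchy–Schwarz and the monotonicity of $N_s$ give
$$\sum_{s=1}^T|Y_s-V_{s+D}|^2_{N_s}\le6\sum_{s=1}^T|E_s|^2_{N_s}+12D^2\sum_{s=1}^T\tau_s|V_{s+D}|^2_{L_s}.$$
Young's inequality with parameter $12D\tau_s$, together with $L_s\preceq\tau_sN_s$, gives
$$|Y_s|^2_{L_s}\le(1+12D\tau_s)|V_{s+D}|^2_{L_s}+\frac1{6D}|Y_s-V_{s+D}|^2_{N_s}.$$
Here we used $\tau_s+1/(12D)\le1/(6D)$, and the case $\tau_s=0$ is trivial. Combining the last two displays,
$$\sum_{s=1}^T|Y_s|^2_{L_s}\le\sum_{s=1}^T\Big(|V_{s+D}|^2_{\tilde L_s}+\frac1D|E_s|^2_{N_s}\Big).\tag{10}$$

**(III) The excess in $N_{T+D}$.** By (4),
$$N_{T+D}-\sum_{s=1}^TL_s\preceq14CD\Big(1+\sum_{s=1}^T\tau_s\Big)I.$$
Since $N_{s+D}\preceq N_s+2CD\,I\preceq\frac87N_s$, we have
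$$\tau_s\le\frac87\operatorname{Tr}(N_{s+D}^{-1}\tilde L_s)\le\frac87\log\frac{\det N_{s+D}}{\det N_{s+D-1}} .$$
Moreover $N_D=N_1$ and $N_{T+D}\preceq(1+T)N_1$. Hence $\sum_s\tau_s\le\frac87\Delta(d+k)\log(1+T)$, and so $N_{T+D}\preceq\sum_sL_s+\Gamma D\,I$. Together with (9) and (10), this proves the lemma. ∎

### Proof of Theorem 2

Fix $i$ and let $\Psi=\Phi^{\pi,i}$. Since $\mathcal F_i$ is affine, the optimality of $\Phi_s$ gives
$$\sum_a\frac{2}{2h+3}\big\langle\Phi_{s,[a]}-V_{s,a},\ \Psi_{[a]}-\Phi_{s,[a]}\big\rangle_{N_{s,a}}=0 .$$
Apply Lemma 1 at each relevant site, with $Y=\Psi_{[a]}$, and add the inequalities. The inner products cancel, leaving
$$\sum_s\big(\ell_s(\Phi_s)-\ell_s(\Psi)\big)\le\Gamma\sum_a(2h+3)|\Psi_{[a]}|^2\le3\Delta\Gamma\sum_a(h+1)|\Psi_a|^2 .$$
The last step holds because each agent lies in at most $\Delta$ neighborhoods. Summing over $i$ and using (3) finishes the proof. ∎

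### Proof of Corollary 3

The first claim follows from (1) and $\sum_h(h+1)(1-\gamma)^{2h}\le\gamma^{-2}$.

For the second, let $h_0=\lceil\gamma^{-1}\log T\rceil$. Restrict $\mathcal F_i$ to the affine subset on which $U_a=K_0X_a$ for $h\ge h_0$. These responses vanish at agents more than $h_0$ hops from $i$, so only costs within $h_0+1$ hops are needed. The proof of Theorem 2 applies unchanged to benchmarks in this subset.

Let $\pi'$ follow the response of $K$ at ages below $h_0$ and use $K_0$ afterwards. By (1),
$$\sum_{h\ge h_0}\mathcal E_h(\pi')\le G^2\mathcal E_{h_0}(K)\le2G^2\kappa^4m\operatorname{Tr}(W)/T .$$
Costs are nonnegative, so $J_T(\pi')-J_T(K)$ is at most $C\Delta T$ times this quantity. The ages $h\ge h_0$ add at most $3\Delta\Gamma T$ times the same quantity to the bound of Theorem 2. Both contributions are $O(m\log T)$. ∎

### Proof of Theorem 4

Fix the source $i$.

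**(I) The schedule is feasible.** If $a$ is relevant and $\chi_p(a)>0$, then
$$\operatorname{dist}(j,j_p)\le R,\qquad 0\le h-t_p\le2R .$$
For $p\ne0$ this follows from $\mathrm d(a,p)<R$. For $p=0$ it follows from $h<2\rho$ and $\operatorname{dist}(i,j)\le h+2$.

Consequently $L_{s-4R,a}$ reaches $j_p$ by the start of round $s+t_p$. Two patches sharing a relevant site have owners within $2R$ hops and offsets within $2R$. So the plans that form $Z_{s-4R,a}$ also arrive in time.

Sites with $h\le\rho$ belong only to patch $0$, and their timing is that of Algorithm 1. A plan scheduled before round $1$ has $s\le R$. It uses no cost data and can be precomputed.

Finally, if $p\ne0$ and $\chi_p(a)>0$, then $t_p+\operatorname{dist}(j_p,j)\le h$. So $\Phi^p_s$ reaches $j$ by round $s+h$. By (R2), so do $\Phi^0_s$ and $w_{i,s}$ whenever they are needed. The repair (5) at $(j,h)$ uses only agent $j$'s entries at ages up to $h$.

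**(II) The weights vary slowly.** Let $\mathrm d(a,b)=1$. For every site $p$,
$$|g_p(a)-g_p(b)|\le\frac2\rho\big(g_p(a)+e^{-R/\rho}\big).$$
There are $mT$ sites, and $\|g(a)\|\ge g_a(a)\ge\frac12\ge\sqrt{mT}\,e^{-R/\rho}$. Hence $\|g(a)-g(b)\|\le\frac4\rho\|g(a)\|$, and the normalized vectors differ by at most $8/\rho$. The angle $\vartheta$ changes by at most $\pi/(2\rho)$. Therefore
$$\sum_p\Big(\sqrt{\chi_p(a)}-\sqrt{\chi_p(b)}\Big)^2\le\frac{100}{\rho^2}\le\frac14 .$$

For a family $(Y^p)$ indexed by patches, write
$$\mathsf M_a=\sum_p\chi_p(a)Y^p,\qquad \operatorname{Var}_a=\sum_p\chi_p(a)|Y^p-\mathsf M_a|^2.$$
Then $\mathsf M_a-\mathsf M_b=\sum_p(\chi_p(a)-\chi_p(b))(Y^p-\mathsf M_a)$. Factor each coefficient as a difference of squares and apply Cauchy–Schwarz. This gives
$$|\mathsf M_a-\mathsf M_b|^2\le\frac{200}{\rho^2}\big(\operatorname{Var}_a+\operatorname{Var}_b+|\mathsf M_a-\mathsf M_b|^2\big).$$
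Since $200/\rho^2\le1/2$,
$$|\mathsf M_a-\mathsf M_b|^2\le\frac{400}{\rho^2}(\operatorname{Var}_a+\operatorname{Var}_b).\tag{11}$$

**(III) The cost of averaging.** Measure the disagreement between patches by
$$\sigma_{s,a}=\sum_p\chi_p(a)|\Phi^p_{s,[a]}-Z_{s,a}|^2,\qquad \sigma_s=\sum_a\sigma_{s,a}.$$
Note that $\sigma_{s,a}=0$ for $h\le\rho$.

Apply (11) with $b=(j',h)$, for each neighbor $j'$ of $j$, and $Y^p=\Phi^p_{s,b}$. Summing gives
$$\sum_a|\bar\Phi_{s,[a]}-Z_{s,a}|^2\le800\Delta\rho^{-2}\sigma_s .$$
Next take $b=(j,h+1)$ and $Y^p=X^p_{s,b}=(A\ B)\Phi^p_{s,a}$. Then $\mathsf M_b-\mathsf M_a$ is the defect $\delta_b$ of $\bar\Phi_s$, so
$$\sum_b|\delta_b|^2\le400\big(1+\|(A\ B)\|^2\big)\rho^{-2}\sigma_s .$$
With (6), these two bounds imply
$$\sum_a|\Phi_{s,[a]}-Z_{s,a}|^2\le c_1\rho^{-2}\sigma_s .$$

For $h\le\rho$, only patch $0$ has weight and no defect has yet occurred, so $\Phi_{s,[a]}=Z_{s,a}$. For $h>\rho$,
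$$|\Phi_{s,[a]}|^2_{L_{s,a}}\le(1+\rho^{-2})|Z_{s,a}|^2_{L_{s,a}}+(1+\rho^2)C\,|\Phi_{s,[a]}-Z_{s,a}|^2 .$$
Applying Jensen's inequality to $Z_{s,a}$ gives
$$\ell_s(\Phi_s)\le\sum_{p,a}\omega_h\chi_p(a)|\Phi^p_{s,[a]}|^2_{L_{s,a}}+\lambda\sigma_s.\tag{12}$$

**(IV) The proximal term pays for disagreement.** Let $\Psi\in\mathcal F_i$. Multiply Lemma 1 for tracker $(p,a)$ by $\omega_h\chi_p(a)$, add the inequalities, and use the optimality of each $\Phi^p_s$. This gives
$$\begin{aligned}&\sum_{s,p,a}\omega_h\chi_p(a)\Big(|\Phi^p_{s,[a]}|^2_{L_{s,a}}-|\Psi_{[a]}|^2_{L_{s,a}}\Big)\\ &\quad\le2\Gamma\sum_aD_h|\Psi_{[a]}|^2+\sum_{s,p,a}2\lambda_h\chi_p(a)\big\langle\Phi^p_{s,[a]}-Z_{s-4R,a},\ \Psi_{[a]}-\Phi^p_{s,[a]}\big\rangle .\end{aligned}$$
Twice the inner product is at most $|\Psi_{[a]}-Z_{s-4R,a}|^2-|\Psi_{[a]}-\Phi^p_{s,[a]}|^2$. The $\chi(a)$-average of this bound is
$$|\Psi_{[a]}-Z_{s-4R,a}|^2-|\Psi_{[a]}-Z_{s,a}|^2-\sigma_{s,a}.$$
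Its sum over $s$ is at most $4R|\Psi_{[a]}|^2-\sum_s\sigma_{s,a}$. The negative term cancels the last term of (12). Hence, for every $\Psi\in\mathcal F_i$,
$$\sum_s\ell_s(\Phi_s)\le\sum_{s,a}\omega_h|\Psi_{[a]}|^2_{L_{s,a}}+(2\Gamma+\lambda)\Delta\sum_aD_h|\Psi_a|^2.\tag{13}$$

**(V) Removing the factor $\omega_h$.** We apply (13) to a slightly damped copy of $\Phi^\pi=\Phi^{\pi,i}$. Put
$$\epsilon_h=\rho^{-2}\min\{(2h-\rho)_+,\rho\},\qquad \mathcal M=\sum_{a:\,h>\rho/2}|\Phi^\pi_a|^2 .$$
The sequence $\epsilon_h$ is nondecreasing and vanishes for $h\le\rho/2$. It satisfies $\omega_h\le1+\epsilon_h^2$ and $\epsilon_h^2-\epsilon_{h-1}^2\le4\rho^{-2}\epsilon_h$.

Let $\Psi$ be the repair of the array $((1-\epsilon_h^2)\Phi^\pi_a)_a$, and write $\Psi_a=(1-\epsilon_h^2)\Phi^\pi_a+E_a$. The defects of that array obey $|\delta_a|\le4\rho^{-2}\epsilon_h|\Phi^\pi_a|$. In particular, $E_a=0$ for $h\le\rho/2$. Dividing the sum in (5) by $\epsilon_h$ and using monotonicity and Young's convolution inequality, we get
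$$\sum_{a:\,h>\rho/2}\frac{|E_a|^2}{\epsilon_h^2}\le16G^2\rho^{-4}\mathcal M.\tag{14}$$
For $h>\rho/2$, convexity gives
$$\omega_h|\Psi_{[a]}|^2_{L_{s,a}}\le(1+\epsilon_h^2)\Big((1-\epsilon_h^2)|\Phi^\pi_{[a]}|^2_{L_{s,a}}+\frac{|E_{[a]}|^2_{L_{s,a}}}{\epsilon_h^2}\Big)\le|\Phi^\pi_{[a]}|^2_{L_{s,a}}+\frac{2C|E_{[a]}|^2}{\epsilon_h^2}.$$
Insert this into (13), and use (14) together with $D_h\le4R$:
$$\sum_s\big(\ell_s(\Phi_s)-\ell_s(\Phi^\pi)\big)\le32C\Delta G^2\frac{T}{\rho^4}\mathcal M+(2\Gamma+\lambda)\Delta\Big(2\sum_aD_h|\Phi^\pi_a|^2+\frac{128G^2R}{\rho^4}\mathcal M\Big).$$
To finish, note that $T/\rho^4\le\rho\le21T^{1/5}$ and $R\le4\rho\log(2mT)$, and that
$$D_h\le16\log(2mT)\min\{h+1,\rho\},\qquad \rho\mathcal M\le2\sum_a\min\{h+1,\rho\}|\Phi^\pi_a|^2 .$$
Summing over $i$ proves the first claim. The second follows from $\min\{h+1,T^{1/5}\}\le(h+1)^\alpha T^{(1-\alpha)/5}$. ∎

### Proof of Theorem 5

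We draw the costs at random before play, independently of the noise and of the algorithm's randomness. It suffices to bound the average regret against a gain that depends on the draw.

Both parts use the following process, with an integer parameter $r\ge1$. Let $\theta_0=0$. For $b\ge1$, set $\xi_b=0$ if $b\le8r^2$ or $|\theta_{b-1}|\ge1/(4r)$. Otherwise let $\xi_b=\pm\frac12$ according to a fresh fair coin. Put
$$\eta_b=\theta_{b-1}+\xi_b,\qquad \theta_b=\theta_{b-1}+\xi_b/b .$$
Then $\theta_b$ is the mean of $\eta_1,\dots,\eta_b$, and $|\theta_b|\le1/(2r)$.

The sequence $\theta_b$ is a martingale with $\mathbb E\theta_b^2\le1/(32r^2)$. By Chebyshev's inequality, $\mathbb E\xi_b^2\ge1/8$ for $b>8r^2$. The update formula for a sample variance therefore gives, for every $M$,
$$\mathbb E\sum_{b=1}^M\big[(\eta_b-\theta_{b-1})^2-(\eta_b-\theta_M)^2\big]=\mathbb E\sum_{b=1}^M\frac{\xi_b^2}{b}\ge\frac18\log\frac{M+1}{9r^2}.\tag{15}$$

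**Part (i).** Take $r=1$ and give agent $j$ the cost $(u^1_{j,t}-\eta_tx^0_{j,t})^2$. The variable $\xi_t$ has mean zero given the noise, the algorithm's randomness and the earlier costs. So the expected cost of any algorithm is at least $\mathbb E(\eta_t-\theta_{t-1})^2$ per agent in round $t$.

The gain $u^1_j=\theta_Tx^0_j$, $u^2_j=0$ has expected cost $\mathbb E(\eta_t-\theta_T)^2$. Since $|\theta_T|\le\frac12$, it is $(1,\frac12)$-strongly stable and lies in $\Pi_1(2)$. The claim follows from (15).

**Part (ii).** The construction extracts regret of order $r$ per node from a path of length $r$, in about $r^3$ rounds. Supplying that path with a common signal takes variance of order $r^3$. We share this supply among $r^2$ paths and test them in turn, which takes about $r^5$ rounds.

**(I) The network.** Let $r=2^q$ be the largest power of two with $28r^5\le T$. Then $r\ge2$ and $r\ge T^{1/5}/4$.

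Take complete 4-ary trees of depth $q$, numbered $0,\dots,r$, with roots $v_0,\dots,v_r$. Each has $r^2$ leaves. We write $g$ for the height of a node, with leaves at height $0$. Join the roots in a path. For each $n\in[r^2]$, join the $n$th leaves of trees $1,\dots,r$ in a path, called *wire* $n$.

This uses at most $2r^3$ nodes. Attach a path of idle agents to $v_r$ so that $m=\lceil2r^{3+\alpha}\rceil$. The degree is at most six, and $m\le3r^{3+\alpha}\le T$.

A signal will travel up tree $0$, along the roots, and down the other trees. Give a non-leaf node of tree $0$ the age $g-1$. Give a node of tree $l\ge1$ the age $2q-1+l-g$. The predecessor $v^-$ of a node $v$ in tree $l\ge1$ is its parent, or $v_{l-1}$ if $v=v_l$.

*Packet* $s$ consists of the noises $x^0_{v,s}$ at the leaves of tree $0$, together with the input that each other tree node applies in round $s$ plus its age. Within a packet we use the following variables.

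- $o_v$ is the noise if $v$ is a leaf of tree $0$, and the first input of $v$ otherwise.
- $S_v$ is the sum of the noises below $v$ in tree $0$, and $\zeta=S_{v_0}/r\sim\mathcal N(0,1)$.
- At the roots, $\psi_v=o_v/r$ and $\varrho_v=r$.
- At the other nodes of trees $1,\dots,r$, $\psi_v=2^{-g/2}o_v$ and $\varrho_v=2^g$.

The plant stores each input for one round. A node's cost may therefore involve its own packet variables and those of neighbors whose age is smaller by one. At age $0$ it may involve the noises of neighboring leaves.

**(II) The costs.** Divide packets $1,\dots,27r^5$ into $r^2$ consecutive phases. Each phase consists of $M=27r^2$ consecutive blocks of $r$ packets, and uses an independent copy of the process $(\xi_b,\theta_b,\eta_b)$. All these packets finish by round $28r^5\le T$.

In phase $n$, the *active* nodes are those of tree $0$ and those on the paths from $v_1,\dots,v_r$ down to wire $n$. Set $f_v=2$ on that wire. At $v_0$ and at the other active nodes of trees $1,\dots,r$, define
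$$f_v=\sum_{c\ \text{active}:\ c^-=v}(1+1/\varrho_c)f_c.\tag{16}$$
Since $2\prod_{g\ge0}(1+2^{-g})<10$, we have $f_v\le10$ off the roots and $f_v\le30r$ at the roots.

Let $\varphi_l$ be the second input of node $l$ of the active wire for $l<r$, and set $\varphi_r=0$. Put $e_1=0$ and $e_l=\varphi_{l-1}-\varphi_l$ for $l\ge2$. For packet number $\iota\in[r]$ of block $b$, define
$$\beta_l=\frac{l-1}r,\qquad \mu_l=\theta_{b-1}\beta_l,\qquad y_l=\mu_l+\xi_b\mathbf 1\{\iota+l\ge r+2\}.$$
The packet incurs three kinds of cost. Each is charged to the named node in the round when that node acts on the packet.

(a) Each non-leaf node $v$ of tree $0$ pays
$$\frac{f_{v_0}}{r}\,2^{-g}\Big(2\sum_{c\text{ child of }v}o_c-o_v\Big)^2 .$$

(b) Each active node $v$ of trees $1,\dots,r$ pays
$$f_v\varrho_v\big((1+1/\varrho_v)\psi_{v^-}-\psi_v\big)^2 .$$

(c) The node $v$ in position $l$ of the active wire also pays
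$$e_l^2-2y_le_l\psi_v+(2+y_l\mu_l)\psi_v^2 .$$

All other costs are zero. The form (c) is positive semidefinite because $y_l^2\le1\le2+y_l\mu_l$. The traces of (a), (b) and (c) are at most $255$, $150$ and $4$ respectively. Each node handles at most one packet per round, so the costs are admissible with $C=255$.

**(III) No algorithm beats a reference point.** The total cost of a packet is convex in its inputs. We bound it below by its tangent plane at the point
$$o_v=S_v\ \text{ in tree }0,\qquad \psi_v=\zeta\ \text{ at the other active nodes},\qquad e_l=\mu_l\zeta .\tag{17}$$
We show that the linear term has mean zero. All derivatives below are divided by two.

*The variables $\psi_v$.* Cost (b) has derivative $-f_v\zeta$ in $\psi_v$ and $(1+1/\varrho_v)f_v\zeta$ in $\psi_{v^-}$. Cost (c) has derivative $2\zeta$ in $\psi_v$. By (16), these cancel at every active node of trees $1,\dots,r$. At $v_0$ they leave $f_{v_0}\zeta/r$ as the derivative in $o_{v_0}$. Cost (a) at $v_0$ contributes $-f_{v_0}\zeta/r$, so the total vanishes there too.

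*The other inputs of tree $0$.* Let $v$ have height $1\le g<q$ and parent $v^+$. The derivative in $o_v$ is $(f_{v_0}/r)2^{-g}(S_{v^+}-S_v)$. The noises in $S_{v^+}-S_v$ are $g+2$ hops from $v$. At age $g-1$, node $v$ can know this packet's noises only within $g$ hops. Hence $o_v-S_v$ is independent of $S_{v^+}-S_v$, and their product has mean zero.

*The variables $e_l$.* The derivative in $e_l$ is $-\xi_b\zeta\,\mathbf 1\{\iota+l\ge r+2\}$. It vanishes for $\iota=1$. For $\iota\ge2$, the corresponding linear terms telescope to
$$-\xi_b\,\zeta\Big(\varphi_{r+1-\iota}-\zeta\sum_{l\ge r+2-\iota}\mu_l\Big).\tag{18}$$
Suppose the block consists of packets $s_0+1,\dots,s_0+r$. For every $\iota$, the input $\varphi_{r+1-\iota}$ is chosen in round $s_0+2q+r$. No cost matrix before round $s_0+2q+r+1$ depends on $\xi_b$ or on any later coin. Thus (18) has mean zero, even if costs are broadcast.

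The expected cost of every algorithm is therefore at least the expected cost at (17).

**(IV) A fixed gain beats the reference point.** Define a distributed gain $K$ as follows.

- Each non-leaf node of tree $0$ sets $o_v$ to the sum of its children's values.
- Each node of trees $1,\dots,r$ sets $\psi_v=\psi_{v^-}$.
- Node $l$ of wire $n$ sets its second input to $\theta_M\psi_{v^-}\sum_{l'>l}\beta_{l'}$, where $\theta_M$ is the final value in phase $n$.
- All other inputs are zero.

The entries of $K$ lie in $[-1,1]$. On the active nodes, $K$ agrees with (17), except that $e_l=\theta_M\beta_l\zeta$.

The input variances total $qr^2$ in tree $0$ and $r^3$ at $v_1,\dots,v_r$. They total at most $2r^3$ for the remaining first inputs and at most $r^3/16$ for the second inputs. Each input appears once more as a state. Since $q\le r/2$, these variables have total variance at most $8r^3$, all at ages $h\le2r$. The coordinates $x^0$ add variance $m$ at age $0$. Hence
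$$\sum_h(h+1)^\alpha\mathcal E_h(K)\le m+24r^{3+\alpha}\le13m .$$

At wire position $l$, the cost at (17) minus the cost of $K$ is
$$\zeta^2\big[(y_l-\theta_{b-1}\beta_l)^2-(y_l-\theta_M\beta_l)^2\big].$$
The bracket is affine in $y_l$, and $\zeta$ has unit variance and is independent of the coins. Exactly $l-1$ packets of a block satisfy $\iota+l\ge r+2$, so $y_l$ has block average $\eta_b\beta_l$. After averaging over the noise, block $b$ therefore contributes
$$r\Big(\sum_{l=1}^r\beta_l^2\Big)\big[(\eta_b-\theta_{b-1})^2-(\eta_b-\theta_M)^2\big].$$
We have $\sum_l\beta_l^2\ge r/8$. Summing over blocks and over the $r^2$ phases, and applying (15),
$$\mathbb E\operatorname{Regret}_T(\mathcal A,K)\ge r^2\cdot\frac{r^2}{8}\cdot\frac{\log3}{8}\ge\frac{r^4}{64}\ge\frac{m\,r^{1-\alpha}}{192}\ge\frac{m}{768}\,T^{(1-\alpha)/5}.\qquad∎$$

## References

[1] T.-J. Chang and S. Shahrampour, "Distributed online linear quadratic control for linear time-invariant systems," *ACC*, 2021. arXiv:2009.13749.

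[2] T.-J. Chang and S. Shahrampour, "Regret analysis of distributed online LQR control for unknown LTI systems," arXiv:2105.07310.

[3] T.-J. Chang and S. Shahrampour, "Regret analysis of distributed online control for LTI systems with adversarial disturbances," arXiv:2310.03206.

[4] T.-J. Chang, "A spectral filtering approach to regret analysis of distributed online control for linear dynamical systems," arXiv:2608.02375.

[5] F. Borrelli and T. Keviczky, "Distributed LQR design for identical dynamically decoupled systems," *IEEE Trans. Automatic Control*, 2008.

[6] A. Cohen, A. Hassidim, T. Koren, N. Lazic, Y. Mansour, and K. Talwar, "Online linear quadratic control," *ICML*, 2018.

[7] N. Agarwal, E. Hazan, and K. Singh, "Logarithmic regret for online control," *NeurIPS*, 2019.

[8] M. Simchowitz, "Making non-stochastic control (almost) as easy as stochastic," *NeurIPS*, 2020.

[9] M. Akbari, B. Gharesifard, and T. Linder, "An iterative Riccati algorithm for online linear quadratic control," arXiv:1912.09451.

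[10] Y. Xu, "Online control via counterfactual tracking," arXiv:2607.13029.

[11] U. Ghai, U. Madhushani, N. Leonard, and E. Hazan, "A regret minimization approach to multi-agent control," *ICML*, 2022.

[12] L. Ye, M. Chi, R. Liao, and V. Gupta, "Learning decentralized linear quadratic regulators with $\sqrt T$ regret," arXiv:2210.08886.

[13] H. Qiu, M. Zhang, and Y. Wan, "Decentralized online exp-concave optimization," arXiv:2610.25017.

[14] J. Anderson, J. C. Doyle, S. H. Low, and N. Matni, "System level synthesis," *Annual Reviews in Control*, 2019.

[15] A. Lamperski and L. Lessard, "Optimal decentralized state-feedback control with sparsity and delays," *Automatica*, 2015.

[16] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Machine Learning*, 2007.

[17] H. Qiu, E. Esposito, and M. Zhang, "Exploiting curvature in online convex optimization with delayed feedback," arXiv:2506.07595.

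[18] E. Moroshko and K. Crammer, "Weighted last-step min-max algorithm with improved sub-logarithmic regret," *ALT*, 2012.

[19] R. J. Anderson and M. W. Spong, "Bilateral control of teleoperators with time delay," *IEEE Trans. Automatic Control*, 1989.

[20] H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, *Schrödinger Operators*. Springer, 1987.

[21] R. Radner, "Team decision problems," *Annals of Mathematical Statistics*, 1962.

[22] J. Abernethy, P. L. Bartlett, A. Rakhlin, and A. Tewari, "Optimal strategies and minimax lower bounds for online convex games," *COLT*, 2008.
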